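# Instance-Optimal Domain Adaptation for the Controlled Discovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain adaptation with the controlled discovery rate criterion, a learner with labeled source data and unlabeled target data must flag the fraction $\alpha$ of the target population that is most likely to be positive. Scott (2019) showed that this is possible under covariate shift with posterior drift. He bounded the error in terms of a sup-norm estimation rate, assuming a two-sided margin condition and nested supports. We characterize the difficulty of each individual problem, for arbitrary source and target marginals and Hölder smoothness of any order. The governing quantity is the least target mass whose removal makes every remaining pair across the optimal threshold statistically distinguishable. A tuning-free classifier based on pairwise comparisons attains it, and a local minimax lower bound holds at every instance. Given the source features, the tolerances in the two bounds differ by a factor of order $\sqrt{\log m}$, where $m$ is the number of labels. This factor is unavoidable for a polynomially small remainder. In examples, the gain over the earlier rate is polynomial.

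## 1. Introduction

In semi-supervised domain adaptation, labels come from a source distribution $P$, while performance is measured on a target distribution $Q$ from which only features are observed. Scott (2019) studied this problem for the *controlled discovery rate* (CDR) criterion, which maximizes target power subject to flagging at most a fraction $\alpha$ of target instances. With $m$ labeled and $n$ unlabeled examples, his main theorem bounds the error of a plug-in classifier by a multiple of
$$\delta_m^\kappa+(\log n/n)^{1/2}\tag{1}$$
with high probability. Here $\delta_m$ is a sup-norm rate for the source posterior and $\kappa$ is a margin exponent.

This bound can be far from the truth for two reasons. First, $\delta_m$ is set by the region that the source covers worst, however little target mass lies there. Second, the CDR classifier depends only on comparisons between points, and a difference of two posterior values can be much easier to estimate than either value. We identify a quantity that accounts for both effects and prove that it cannot be improved.

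### 1.1 Notation

The feature space is $\mathcal X=[0,1]^d$ and labels lie in $\{0,1\}$. The feature marginals are $P_X,Q_X$, and the posterior probabilities of label 1 are $\eta_P,\eta_Q$.

To allow randomization, we attach a uniform variable to each feature. We write $z=(x,u)\in\mathcal X\times[0,1]$ and $z'=(x',u')$, and put $\bar Q=Q_X\otimes\mathrm{Unif}[0,1]$. A classifier is a measurable set of such points.

For $\beta>0$ and $k=\lceil\beta\rceil-1$, the Hölder norm of $f:\mathbb R^d\to\mathbb R$ is
$$\|f\|_\beta=\max\Big\{\max_{|a|\le k}\|\partial^af\|_\infty,\ \max_{|a|=k}\sup_{x\ne y}\frac{|\partial^af(x)-\partial^af(y)|}{|x-y|^{\beta-k}}\Big\}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\beta$. We fix $\alpha\in(0,1)$, assume $m\ge3$, and set
$$\epsilon_n=\sqrt{\alpha(1-\alpha)/n}+2/n.$$

### 1.2 Objective

The learner observes $(X_i,Y_i)_{i\le m}$ from $P$ and, independently, $X_{m+1},\dots,X_{m+n}$ from $Q_X$.

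A function $\eta$ orders the points $z$ lexicographically by $(\eta(x),u)$. Let $G(\eta,Q_X)$ be an upper set of $\bar Q$-mass $\alpha$ for this order. It is unique up to null sets. The set $G=G(\eta_Q,Q_X)$ is the optimal CDR classifier of Scott (2019, Theorem 1). As in that paper, the loss of a classifier $\widehat G$ is $\bar Q(\widehat G\triangle G)$, which controls the errors in both power and discovery rate.

### 1.3 Covariate Shift with Posterior Drift

We work in Scott's model.

**(CSPD)** $\eta_P=\phi\circ\eta_Q$ for an unknown strictly increasing $\phi$.

The two posteriors then induce the same order, so $G=G(\eta_P,Q_X)$. We write $t$ for the threshold on $\eta_P$ that defines $G$.

### 1.4 Contributions

We bound the CDR risk above and below by one functional of the instance, the *unresolved mass*. Neither bound needs a margin condition, densities, or any relation between the two supports. The lower bound holds in a small neighborhood of each given problem. The upper bound is attained without knowing the smoothness, the marginals or the drift. Under Scott's margin condition we also obtain a bound in expectation that is free of logarithms.

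### 1.5 Outline

Section 2 defines the unresolved mass and the comparison classifier, and Section 3 discusses related work. Section 4 states the upper and lower bounds, and Section 5 applies them to domain adaptation. Section 6 concludes. Proofs are in the appendices.

## 2. Pairwise Comparisons and the Unresolved Mass

For a tolerance $\rho:\mathcal X^2\to[0,\infty)$, call a measurable set $V$ *$\rho$-admissible* if
$$\eta_P(x)-\eta_P(x')\ge\rho(x,x')\quad\text{for all }z\in G\setminus V,\ z'\in G^c\setminus V.$$
The *unresolved mass* is
$$\Psi(\rho)=\inf\{\bar Q(V):V\text{ is }\rho\text{-admissible}\}.$$

A *comparison rule* is a measurable function $H(x,x')=-H(x',x)$ computed from the labeled sample. We say that $z$ *beats* $z'$ if $H(x,x')>0$, or if $H(x,x')=0$ and $u>u'$. This relation need not be transitive. Attach independent uniform variables to the unlabeled points, and define
$$\widehat G_H=\{z:\ z\text{ beats at least }\lceil(1-\alpha)n\rceil\text{ of the unlabeled points}\}.$$

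**Theorem 1.** *Fix $H$ and measurable sets $F,V\subset\mathcal X\times[0,1]$. Let $W$ be the $\bar Q\otimes\bar Q$-mass of the pairs $(z,z')\in(F\setminus V)\times(F^c\setminus V)$ in which $z$ does not beat $z'$. Then, in expectation over the unlabeled sample,*
$$\mathbb E\,\bar Q(\widehat G_H\triangle F)\le3\bar Q(V)+2\sqrt{2W}+2\epsilon_n+2|\bar Q(F)-\alpha|.$$

For $H(x,x')=\widehat\eta(x)-\widehat\eta(x')$, the classifier is Scott's plug-in rule up to rounding and ties. If $\|\widehat\eta-\eta_P\|_\infty<\delta_m$, take $F=G$ and $V=\{z\in G:\eta_P(x)\le t+2\delta_m\}$. Then $W=0$, and the rate $\delta_m^\kappa+n^{-1/2}$ follows from an upper margin bound on one side of $t$ alone. To do better, we will use a separate estimator for each pair.

## 3. Related Work

**Constrained classification:** Bound (1) adapts an argument of Lei (2014), and two-sided margin conditions also appear in Neyman–Pearson classification (Tong, 2013). The closest minimax result is that of Chzhen, Denis and Hebiri (2021), for set-valued classifiers of prescribed expected size. They obtain semi-supervised rates, optimal up to a logarithm, under margin and strong density assumptions and without distribution shift. Casacuberta and Hardt (2026) show, for finitely many groups, that allocation can be easier than estimation.

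**Nonparametric transfer:** Kpotufe and Martinet (2021), Cai and Wei (2021), and Reeve, Cannings and Samworth (2021) give worst-case rates for classification at a known target threshold. For regression, see Pathak, Ma and Wainwright (2022), Schmidt-Hieber and Zamolodtchikov (2024), and Zamolodtchikov (2026). These works treat smoothness at most one and measure source coverage by ball probabilities or densities. Our bounds are local in the posterior and cover every order of smoothness.

**Ranking:** Counting wins in a tournament is the classical Borda method; see Balcan et al. (2008) and Shah and Wainwright (2018). The principle that selection depends on the uncertainty of differences is familiar from linear bandits (Soare, Lazaric and Munos, 2014).

**Techniques:** Our comparisons are the modulus-of-continuity estimators of Donoho (1994). The lower bound uses a hypercube of alternatives, as in Assouad's method. To build it for an arbitrary design we borrow two ideas from the Whitney extension problem: convex sets of jets (Fefferman, 2005), and the fact that such a set changes shape at only boundedly many scales (Carruth et al., 2020). We prove the version that we need.

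## 4. Estimators for the CDR Criterion

### 4.1 Distributional Assumptions

Bound (1) requires three conditions:

- **(A)** $Q_X(\eta_P\ge t)=\alpha$.
- **(B)** The distribution function of $\eta_P(X)$ under $Q_X$ has increments of exact order $|\delta|^\kappa$ at $t$.
- **(C)** $\operatorname{supp}Q_X\subset\operatorname{supp}P_X$.

Our general upper bounds use only the following.

**(S)** $\eta_P$ extends to $\mathbb R^d$ with $\|\eta_P\|_\beta<\infty$. We put $L=\|\eta_P\|_\beta+2$.

The lower bound also needs noisy labels.

**(N)** $\tau\le\eta_P\le1-\tau$ on $\mathcal X$, for some $\tau\in(0,1/2]$.

### 4.2 The Estimation Problem

We treat two settings together. Each has a design measure $\mu$ and a tail exponent $\omega$.

**(F)** All statements are conditional on $X_1,\dots,X_m$, which are arbitrary. Here $\mu=\sum_{i\le m}\delta_{X_i}$ and $\omega=2$.

**(R)** The source features are i.i.d. from a known $P_X$. Here $\mu=mP_X$ and $\omega=1$.

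Proposition 3 covers random features with $P_X$ unknown. Define
$$K=\Big\{f:\|f\|_\beta\le1,\ \int f^2d\mu\le1\Big\},\qquad r(x,x')=\sup_{f\in K}\{f(x)-f(x')\},\qquad r(x)=\sup_{f\in K}f(x).$$
The set $K$ consists of smooth perturbations that the labels cannot reliably detect. The function $r(x,x')$ is a continuous metric, which we call the *resolution*.

The neighborhood $\mathcal N$ of the instance consists of the pairs $(\eta',Q'_X)$ of a source posterior and a target marginal that satisfy two conditions.

1. The function $e=\eta'-\eta_P$ has $\|e\|_\beta\le1$, and $|e(x)|\le r(x)$ and $|e(x)-e(x')|\le r(x,x')$ on $\mathcal X$.
2. $Q_X'\le2Q_X$ and $\mathrm{TV}(Q'_X,Q_X)\le\epsilon_n$.

The local risk of an estimator is
$$\mathcal R(\widehat G)=\sup_{(\eta',Q_X')\in\mathcal N}\mathbb E_{\eta',Q_X'}\,\bar Q'\big(\widehat G\triangle G(\eta',Q'_X)\big).$$
In particular, it bounds the expected loss at the instance itself.

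### 4.3 A result based on pairwise comparisons

For $x\ne x'$, let $f^*$ maximize $f(x)-f(x')-r(x,x')\int f^2d\mu$ over $\|f\|_\beta\le1$, and set
$$H_\beta(x,x')=2r(x,x')\sum_{i\le m}f^*(X_i)Y_i.$$
Let $\widehat G_\beta$ be the resulting classifier.

To adapt to $\beta$, fix any set $\mathcal B$ of at most $m$ smoothness values, such as $\{j/\sqrt m:1\le j\le m\}$. Write $r_{\beta'}$ for the resolution at smoothness $\beta'$, and put
$$\Lambda=(\log m)^{1/\omega},\qquad a_d=18+2\sqrt d.$$
For each pair, use $H_{\beta'}$ with the smallest $\beta'\in\mathcal B$ such that $|H_{\beta'}|>a_d\Lambda r_{\beta'}$. If there is none, use $0$. Call the resulting classifier $\widehat G_{\mathcal B}$.

**Theorem 2.** *Assume (CSPD) and (S). In either setting the following hold.*

*(a) For every $s\ge3$,*
$$\mathcal R(\widehat G_\beta)\le5\Psi\big((L+s)r\big)+10\epsilon_n+2e^{-s^\omega/12}.$$

*(b) If $\beta\in\mathcal B$ and $L\le\Lambda$, then*
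$$\mathcal R(\widehat G_{\mathcal B})\le5\Psi(3a_d\Lambda r)+10\epsilon_n+2/m.$$

*(c) Suppose $Q_X(|\eta_P-t|\le\delta)\le b\delta^\kappa$ for all $\delta>0$. Let $\bar r$ be the supremum of $r(x,x')$ over $x,x'\in\operatorname{supp}Q_X$. Then*
$$\mathcal R(\widehat G_\beta)\le C_{L,\kappa}\,b\,\bar r^{\,\kappa}+5\epsilon_n.$$

The hypothesis of (c) follows from the upper half of (B). Moreover, in setting (R), $\bar r\le16\delta_m$ for every sup-norm accuracy $\delta_m$ that some estimator attains with probability above $3/4$ throughout the unit Hölder ball (Appendix B.4). So (c) alone is at least as strong in rate as (1) with any such estimator.

The classifiers of setting (F) do not use $P_X$, and their guarantees carry over to random features.

**Proposition 3.** *Let $r$ and $\mathcal R$ be those of setting (R), and let $\widehat r$ be the resolution of the observed design. Suppose $\rho\ge r$ is nonrandom and $\Pr(\widehat r\le\rho)\ge1-\delta$. Then the classifiers of setting (F) satisfy Theorem 2 with $\omega=2$, with $\rho$ replacing $r$ on the right-hand sides, and with $\delta$ added. The following choices are valid.*

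*(i) If $\beta\le1$, then $\rho=C\sqrt{\log m}\,r$ and $\delta=1/m$, for every $P_X$.*

*(ii) If $P_X$ has a density at least $c_0>0$ on $\mathcal X$ and $m$ is large, then $\rho=C_{c_0}m^{-\beta/(2\beta+d)}$, with $\delta$ any fixed negative power of $m$.*

In case (ii), Theorem 2(c) gives the rate $m^{-\beta\kappa/(2\beta+d)}+n^{-1/2}$ with no logarithms.

### 4.4 A lower bound at every instance

**Theorem 4.** *Assume (CSPD), (S) and (N). In either setting, every estimator satisfies*
$$\mathcal R(\widehat G)\ge c\,\Psi(c\tau r),$$
*even if it is given the target marginal. If (A) holds and $n\alpha(1-\alpha)\ge1$, then every estimator based on the two samples also satisfies $\mathcal R(\widehat G)\ge c\,\epsilon_n$.*

The constant does not depend on the marginals, the posterior, $\alpha$, $m$ or $n$. Both marginals may be singular or atomic.

*Remark.* In setting (F), the remainder in Theorem 2(a) is optimal up to the constant in the exponent. Place $m/2$ design points at each of two fixed locations. Let $Q_X$ be uniform on them and let $\alpha=1/2$. The resolution between the locations is at most $2/\sqrt m$.

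For $s\le\sqrt m/4$, assign the posterior values $1/2\pm s/\sqrt m$ in either order. Both instances have $\Psi(sr)=0$. Their optimal classifiers are complementary, and their Kullback–Leibler divergence is at most $22s^2$. Since $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, every estimator has expected loss at least $\frac14e^{-22s^2}$ at one of them, for every $n$. A polynomially small remainder therefore requires $s\gtrsim\sqrt{\log m}$.

## 5. Domain Adaptation for the CDR Criterion

Every member of $\mathcal N$ is a (CSPD) problem, with any prescribed increasing bijection of $[0,1]$ as its drift. Hence Theorem 4 applies even to a learner who knows $\phi$. Combining it with Theorem 2 gives the following.

**Corollary 5.** *In setting (F), assume (CSPD), (S), (N) and (A), with $\beta\in\mathcal B$, $L^2\le\log m$ and $n\alpha(1-\alpha)\ge1$. Then*
$$c\{\Psi(c\tau r)+\epsilon_n\}\ \le\ \inf_{\widehat G}\mathcal R(\widehat G)\ \le\ \mathcal R(\widehat G_{\mathcal B})\ \le\ 5\Psi\big(C\sqrt{\log m}\;r\big)+10\epsilon_n+2/m.$$

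The next result exhibits both effects described in the introduction. The source features are random, and the upper bounds are attained without knowledge of $P_X$.

**Corollary 6.** *Let $\eta_P(x)=1/4+x_1/2$ and $\alpha=1/2$. Let $m,n$ be large, and write $\mathcal R^*=\inf_{\widehat G}\mathcal R(\widehat G)$.*

*(a) (Concentrated target.) Let $d\ge2$ and $\beta>1$. Let $P_X$ be uniform on $\mathcal X$ and $Q_X$ uniform on $[0,\sigma]^d$. Then, uniformly in $\sigma\in(0,1]$,*
$$\mathcal R^*\asymp\min\Big\{\sigma^{-1}m^{-\frac{\beta}{2\beta+d}},\ m^{-\frac{\beta-1}{2\beta+d}}\Big\}+n^{-1/2}.$$

*(b) (Thin source.) Let $d\ge3$ and let $Q_X$ be uniform. Let $P_X$ have density $(\gamma+1)x_2^\gamma$ with $\gamma>2+d/\beta$. Then, up to a factor $\sqrt{\log m}$ in the first term, $\mathcal R^*$ is of order*
$$m^{-\frac{\beta+1}{2\beta+d+\gamma}}+n^{-1/2}.$$

Both examples satisfy (A), (B) with $\kappa=1$, and (C). In (a), the constant in (1) grows like $1/\sigma$. That bound is therefore vacuous once $\sigma\le m^{-\beta/(2\beta+d)}$, whereas the risk tends to zero uniformly in $\sigma$. In (b), a uniform sup-norm rate is at best $m^{-\beta/(2\beta+d+\gamma)}$, so (1) loses a power of $m$.

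## 6. Conclusions

The difficulty of CDR classification under covariate shift with posterior drift is governed by the target mass that the source labels cannot resolve in pairwise comparisons. This description holds for each instance and requires no overlap or margin assumption.

Two qualifications apply. The general bounds match up to a rescaling of the tolerance inside $\Psi$, so they can be far apart where $\Psi$ jumps. Also, for $\beta>1$ and an unknown, irregular $P_X$, we prove optimality only conditionally on the source features.

## References

- M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford and G. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 2008.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- T. Cai and H. Wei. Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.*, 2021.
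- J. Carruth, A. Frei-Pearson, A. Israel and B. Klartag. A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.*, 2020.
- S. Casacuberta and M. Hardt. Good allocations from bad estimates. arXiv:2601.05597, 2026.
- E. Chzhen, C. Denis and M. Hebiri. Minimax semi-supervised set-valued approach to multi-class classification. *Bernoulli*, 2021. arXiv:1904.12527.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- C. Fefferman. A generalized sharp Whitney theorem for jets. *Rev. Mat. Iberoam.*, 2005.
- S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.
- J. Lei. Classification with confidence. *Biometrika*, 2014.
- R. Pathak, C. Ma and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
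- H. Reeve, T. Cannings and R. Samworth. Adaptive transfer learning. *Ann. Statist.*, 2021.
- J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 2024.
- C. Scott. A generalized Neyman-Pearson criterion for optimal domain adaptation. *ALT*, PMLR 98:738–761, 2019.
- N. Shah and M. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. *JMLR*, 2018.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.
- X. Tong. A plug-in approach to Neyman-Pearson classification. *JMLR*, 2013.
- P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

## Appendix A. Localization

The extremal function in the definition of $r(x,x')$ depends on the pair. This appendix shows that boundedly many families of disjointly supported functions serve most pairs at once.

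Let $J_xf$ be the Taylor polynomial of degree $k$ of $f$ at $x$, and let $D$ be the dimension of the space of such polynomials. Define
$$|p|_{x,\delta}^2=\sum_{|a|\le k}\big(\delta^{|a|-\beta}\partial^ap(x)\big)^2.$$
For $\delta'\le\delta$ we have $|p|_{x,\delta}\le|p|_{x,\delta'}\le(\delta/\delta')^\beta|p|_{x,\delta}$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B(0,1/2)$ and is supported in the open unit ball. Put $\chi_{y,\delta}=\chi((\cdot-y)/\delta)$. Taylor's theorem and the Leibniz rule give
$$|p|_{x,\delta}\le C|p|_{y,\delta},\qquad|J_xf-J_yf|_{x,\delta}\le C\|f\|_\beta\qquad(|x-y|\le\delta),\tag{2}$$
$$\|\chi_{y,\delta}f\|_\beta\le C\big(\|f\|_\beta+|J_yf|_{y,\delta}\big)\qquad(\delta\le1).\tag{3}$$

For a closed, possibly empty set $Z$, let $K_Z=\{f\in K:f=0\text{ on }Z\}$. A *packing* is a countable family of functions with pairwise disjoint supports.

**Lemma 7.** *For every finite measure $\mu$ and closed $Z$, there is a union $\mathcal F_Z\subset K_Z$ of at most $C$ packings with the following property. For each $x\notin Z$ and $f\in K_Z$, there is a finite expansion $J_xf=\sum_ja_jJ_x\psi_j$ with $\psi_j\in\mathcal F_Z$ and $\sum_j|a_j|\le C$.*

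**Proof.** *Step 1: dependence on scale.* The set $\Gamma(x)=\{J_xf:f\in K_Z\}$ is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. For $s\in\mathbb R$, let $B_{x,s}$ be the unit ball of $|\cdot|_{x,e^{-s}}$, and put
$$v_x(s)=\log\frac{\operatorname{vol}(\Gamma(x)+B_{x,s})}{\operatorname{vol}B_{x,s}}.$$
By (2),
$$|v_x(s)-v_y(s)|\le C\quad\text{if }|x-y|\le e^{-s}.\tag{4}$$

In the coordinates $(\partial^ap(x))_a$, the ball $B_{x,s}$ is $\{p:p^\top\Omega_sp\le1\}$, where $\Omega_s=\operatorname{diag}(e^{2s(\beta-|a|)})$. By John's theorem, $\Gamma(x)$ is within a factor $\sqrt D$ of the image of the unit ball under $\Sigma^{1/2}$, for some $\Sigma\succeq0$. Hence
$$v_x(s)=\tfrac12\log\det(I+\Sigma\Omega_s)+O(1).$$

Let $\mathcal S\subset[0,\beta D]$ be the set of subset sums of the $D$ numbers $\beta-|a|$. Call a function *tame* if it is a maximum of affine functions with slopes in $\mathcal S$. Expansion in principal minors writes the determinant as $\sum_{w\in\mathcal S}c_we^{2ws}$ with $c_w\ge0$. So $v_x=\bar v_x+O(1)$ for a tame $\bar v_x$.

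Now let $x\notin Z$. Then $\Gamma(x)$ has interior, so $A=\Sigma^{-1}$ exists. For a linear functional $\ell\ne0$, put
$$\theta(s)=\log\max\{\ell(p):p\in\Gamma(x)\cap B_{x,s}\}=\tfrac12\log\ell^\top(A+\Omega_s)^{-1}\ell+O(1).$$
The matrix determinant lemma gives
$$\ell^\top(A+\Omega_s)^{-1}\ell=\lim_{q\to\infty}\frac{q^{-1}\det(A+q\ell\ell^\top+\Omega_s)}{\det A\,\det(I+\Sigma\Omega_s)}.$$
The principal minors of $A+q\ell\ell^\top$ are nonnegative and affine in $q$. So the limiting numerator again has the form $\sum_{w\in\mathcal S} c_we^{2ws}$ with $c_w\ge0$. Therefore
$$|\theta-(\bar u-\bar v_x)|\le C\quad\text{for some tame }\bar u.$$

*Step 2: choosing a scale.* Let $\lambda$ be the smallest gap in $\mathcal S$, and let $M=2|\mathcal S|$. The function $\bar u-\bar v_x$ has fewer than $M$ breakpoints. Each of its slopes is zero or at least $\lambda$ in absolute value.

Let $T=T(d,\beta)$ be a large constant. In Steps 2 and 3, constants that depend on $T$ carry it as a subscript. Call the window $[iT,(i+1)T]$, $i\in\mathbb Z$, *clean* if its interior contains no breakpoint.

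The function $\theta$ is nonincreasing and tends to $-\infty$. Since $\Gamma(x)\subset\sqrt DB_{x,0}$, we also have $\max_{\Gamma(x)}\ell\le\sqrt De^{\theta(0)}$. For large $T$, it follows that no clean window has positive slope and that clean windows with $i<0$ have slope zero.

Let $i=i(x,\ell)\ge0$ index the first clean window of negative slope. Fewer than $M$ earlier windows are unclean, and all slopes are bounded by $\beta D$. Hence
$$e^{\theta(iT)}\ge c_T\max_{\Gamma(x)}\ell,\qquad e^{\theta((i+1)T)}\le Ce^{-\lambda T}e^{\theta(iT)}.\tag{5}$$

Write $\nabla_iv=v((i+1)T)-v(iT)$ and $\delta_i=e^{-iT}$. One of the $M$ windows preceding window $i$ is clean, and so has slope zero. Convexity of $\bar u$ and $\bar v_x$ then gives $\nabla_i\bar v_x-\nabla_{i-M}\bar v_x\ge\lambda T$. By (4), for large $T$,
$$\nabla_i\bar v_y-\nabla_{i-M}\bar v_y\ge\lambda T/2\quad\text{whenever }|y-x|\le\delta_{i+1}.\tag{6}$$
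For fixed $y$, the left side is nonnegative for every $i$, and its sum over $i$ telescopes to at most $M\beta DT$. So each $y$ satisfies the inequality in (6) for at most $2M\beta D/\lambda$ indices $i$.

*Step 3: the functions.* For each $i\ge0$, take a maximal $\delta_{i+1}/4$-separated subset of $\mathbb R^d$. Call one of its points $y$ *active* if $|y-x|\le\delta_{i+1}/4$ for some $(x,\ell)$ with $i(x,\ell)=i$. By (6), the balls $B(y,\delta_{i+1}/2)$ around the active points of all levels have overlap at most some $N_0=N_0(d,\beta)$.

For active $y$, choose at most $D$ elements $J_yf_j$ of $\Gamma(y)\cap B_{y,iT}$, with $f_j\in K_Z$, that form a basis of its span with maximal absolute determinant. By Cramer's rule, every element of that set has coefficients in $[-1,1]$ in this basis. By (3), the functions
$$\psi_j=c_T\chi_{y,\delta_{i+1}/2}f_j$$
lie in $K_Z$. Let $\mathcal F_Z$ consist of all such functions.

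Given $(x,\ell)$, let $i=i(x,\ell)$ and take an active $y$ of level $i$ within $\delta_{i+1}/4$ of $x$. Let $f\in K_Z$ attain the maximum defining $\theta(iT)$. By (2), $J_yf=\sum a_jJ_yf_j$ with $|a_j|\le C$.

The function $g=f-\sum a_jf_j$ lies in $CK_Z$ and has $J_yg=0$. So (2) gives $|J_xg|_{x,\delta_{i+1}}\le C$. By (5), for large $T$,
$$|\ell(J_xg)|\le Ce^{\theta((i+1)T)}\le\tfrac12e^{\theta(iT)}.$$
Thus some $j$ has $|\ell(J_xf_j)|\ge ce^{\theta(iT)}$. Since $J_x\psi_j=c_TJ_xf_j$, (5) yields
$$\max_{\psi\in\mathcal F_Z}|\ell(J_x\psi)|\ge c_T\max_{\Gamma(x)}\ell\quad\text{for every }\ell.$$
Only finitely many $J_x\psi$ are nonzero, so the separating hyperplane theorem gives the required expansion.

*Step 4: splitting into packings.* By a volume comparison, each ball from Step 3 meets at most $3^dN_0$ of the balls of equal or larger radius. Greedy coloring, one level at a time, splits the balls into boundedly many disjoint families. Each ball carries at most $D$ functions, so $\mathcal F_Z$ is a union of boundedly many packings. ∎

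**Lemma 8.** *Let $x\sim\nu$ and $x'\sim\nu'$ be independent points of $\mathcal X$. There is a union $\mathcal F\subset K$ of at most $N_*$ packings such that, with probability at least $11/12$,*
$$r(x,x')\le C_*\max_{\psi\in\mathcal F}|\psi(x)-\psi(x')|.$$
*The constants $N_*,C_*$ depend only on $d$ and $\beta$.*

**Proof.** For each coordinate $i$, choose at most $12d+1$ cut points, including 0 and 1, such that each open interval between consecutive cuts contains $x_i$ with probability at most $1/(12d)$. Let $\mathcal F$ be the union of $\mathcal F_\emptyset$ and the families $\mathcal F_Z$, where $Z$ ranges over the half-spaces $\{y_i\le q\}$ and $\{y_i\ge q\}$ at these cuts.

With probability at least $11/12$, every coordinate has a cut lying weakly between $x_i$ and $x_i'$. Assume this, and assume $x\ne x'$, since the claim is trivial otherwise. Use the coordinate in which the two points differ most. One of the half-spaces $Z$ contains one point and lies at distance at least $\delta=|x-x'|/(2\sqrt d)$ from the other. By symmetry, say $x'\in Z$.

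Let $f\in K$. Apply Lemma 7 at $x'$ to write $f=\sum a_j\psi_j+g$, with $\psi_j\in\mathcal F_\emptyset$, $\sum|a_j|\le C$ and $J_{x'}g=0$. Then $g\in CK$, and (2) gives $|J_xg|_{x,\delta}\le C$. By (3), $\chi_{x,\delta}g\in CK_Z$. Applying Lemma 7 at $x$ now gives
$$|g(x)|\le C\max_{\psi\in\mathcal F_Z}|\psi(x)|=C\max_{\psi\in\mathcal F_Z}|\psi(x)-\psi(x')|.$$
The claim follows from $f(x)-f(x')=\sum a_j(\psi_j(x)-\psi_j(x'))+g(x)$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $w(z)=\bar Q\{z':z\text{ beats }z'\}$. The number of unlabeled points that $z$ beats is $\mathrm{Bin}(n,w(z))$. Hence $\Pr(z\in\widehat G_H)=\Pr(U\le w(z))$, where $U$ is the $\lceil(1-\alpha)n\rceil$-th smallest of $n$ independent uniforms. By Fubini's theorem,
$$\mathbb E\,\bar Q(\widehat G_H\triangle F)=\mathbb E\big[\bar Q(F\cap\{w<U\})+\bar Q(F^c\cap\{w\ge U\})\big].$$

Fix $U$, and put $\alpha'=\bar Q(F)$ and $s=U-(1-\alpha')$. Let $A=(F\setminus V)\cap\{w<U\}$ have mass $a$. Exactly half of the mass of $A\times A$ is won by the first point. Counting wins of $A$ against $A$ and against $F^c\setminus V$ gives
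$$a(1-\alpha'+s)\ge\int_Aw\,d\bar Q\ge\frac{a^2}2+a\big(1-\alpha'-\bar Q(V\setminus F)\big)-W.$$
Therefore $a\le2s_++2\bar Q(V\setminus F)+\sqrt{2W}$.

Counting losses in the same way shows that $(F^c\setminus V)\cap\{w\ge U\}$ has mass at most $2(-s)_++2\bar Q(V\cap F)+\sqrt{2W}$. After adding $\bar Q(V)$, the total is at most $3\bar Q(V)+2\sqrt{2W}+2|s|$.

Finally, the mean $p$ of $U$ is within $1/(n+1)$ of $1-\alpha$, and its variance is $p(1-p)/(n+2)$. So $\mathbb E|s|\le\epsilon_n+|\alpha'-\alpha|$. ∎

### B.2 Proof of Theorem 2

**Lemma 9.** *Suppose the source posterior is $\eta$. For $x\ne x'$ and $s\ge3$,*
$$\Pr\big(|H_\beta(x,x')-\eta(x)+\eta(x')|\ge(\|\eta\|_\beta+s)\,r(x,x')\big)\le2e^{-s^\omega/6}.$$

**Proof.** Write $\ell(f)=f(x)-f(x')$ and $r=r(x,x')$. The maximizer $f^*$ exists by the Arzelà–Ascoli theorem, and it is unique on $\operatorname{supp}\mu$ by strict concavity. Uniqueness makes $H_\beta$ antisymmetric. Together with compactness, it makes $H_\beta$ continuous off the diagonal, hence measurable.

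Let $q^2=\int f^{*2}d\mu$. Comparison with $f=0$ and the definition of $r$ give $rq^2\le\ell(f^*)\le r\max(1,q)$. So $q\le1$ and $\ell(f^*)\le r$. First-order optimality gives, for all $\|f\|_\beta\le1$,
$$\ell(f)-2r\int f^*f\,d\mu\le\ell(f^*)-2rq^2\le r.$$
Since $\mathbb EH_\beta=2r\int f^*\eta\,d\mu$, symmetry shows that the bias is at most $\|\eta\|_\beta r$.

In setting (F), the squared weights sum to at most $4r^2$. Hoeffding's inequality bounds the probability of a deviation of $sr$ from the mean by $2e^{-s^2/2}$. In setting (R), the centered summands are bounded by $4r$ and have total variance at most $4r^2$. Bernstein's inequality gives $2\exp\{-s^2/(8+8s/3)\}\le2e^{-s/6}$. ∎

Fix $(\eta',Q_X')\in\mathcal N$, and let $G'=G(\eta',Q'_X)$ and $\Delta=\eta_P(x)-\eta_P(x')$. Lemma 9 and the definition of $\mathcal N$ give
$$\Pr\big(|H_\beta-\Delta|\ge(L+s)r\big)\le2e^{-s^\omega/6}.\tag{7}$$
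A pair $z\in G$, $z'\notin G$ with $x=x'$ has $u>u'$, and is always compared correctly.

Suppose $V$ is such that $\Delta>r$ for all $z\in G\setminus V$ and $z'\in G^c\setminus V$ with $x\ne x'$. Then $\eta'$ ranks all of $G\setminus V$ above all of $G^c\setminus V$. The upper set $G'$ therefore contains the first set or misses the second. Since $|\bar Q'(G)-\alpha|\le\epsilon_n$, it follows that
$$\bar Q'(G\triangle G')\le2\bar Q'(V)+\epsilon_n.\tag{8}$$

*(a)* Let $V$ be $(L+s)r$-admissible, and apply Theorem 1 under $Q'_X$ with $F=G$. The set $G\times G^c$ has mass at most $1/4$, so (7) gives $\mathbb EW\le\frac12e^{-s^\omega/6}$. By Jensen's inequality and (8), the expected loss is at most
$$5\bar Q'(V)+5\epsilon_n+2e^{-s^\omega/12}.$$
Now use $\bar Q'(V)\le\bar Q(V)+\epsilon_n$ and take the infimum over $V$.

*(b)* For $\beta'\le\beta$ we have $\|\eta'\|_{\beta'}\le2\sqrt d\,\|\eta'\|_\beta\le2\sqrt d\,\Lambda$. Fix a pair with $x\ne x'$, and apply Lemma 9 with $s=18\Lambda$. With probability at least $1-2m^{-2}$, every $\beta'\le\beta$ in $\mathcal B$ satisfies
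$$|H_{\beta'}-\eta'(x)+\eta'(x')|<a_d\Lambda r_{\beta'}.$$

Suppose also that $\Delta\ge3a_d\Lambda r$. Then $\eta'(x)-\eta'(x')\ge2a_d\Lambda r$, so $\beta$ passes the selection test. The selected $\beta'$ is thus at most $\beta$, and the last display forces $H_{\beta'}>0$. For a $3a_d\Lambda r$-admissible $V$, we get $\mathbb EW\le m^{-2}/2$. Conclude as in (a).

*(c)* Since $Q'_X\le2Q_X$, the pairs in $G\times G^c$ with $\Delta\le\delta$ have $\bar Q'\otimes\bar Q'$-mass at most $4b^2\delta^{2\kappa}$. Apply Theorem 1 with $F=G$ and $V=\emptyset$. Slicing according to $\Delta/\bar r$ and using (7),
$$\mathbb EW\le4b^2\bar r^{\,2\kappa}\Big\{(L+3)^{2\kappa}+\sum_{j\ge3}2e^{-j/6}(L+j+1)^{2\kappa}\Big\}.$$
In (8), take $V$ to be $\{z\in G:\eta_P(x)\le t+\bar r\}$ together with all points outside the target support. This set has $\bar Q'$-mass at most $2b\bar r^{\,\kappa}$. Adding the two bounds proves (c). ∎

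### B.3 Proof of Proposition 3

The preceding proof uses $r$ only to bound the comparison errors and the increments of $\eta'-\eta_P$. Conditionally on a design with $\widehat r\le\rho$, both bounds hold with $\rho$. This proves the first claim.

Let $\widehat\mu=\sum_{i\le m}\delta_{X_i}$. We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5) in the following form. With probability at least $1-\delta$,
$$mP_X(S)\le2\widehat\mu(S)+C\log(m/\delta)\quad\text{for all balls and axis-parallel cubes }S.\tag{9}$$

*(i)* Let $\|f\|_\beta\le1$, $\int f^2d\widehat\mu\le1$ and $v=|f(x)-f(x')|$. By symmetry, assume $|f(x)|\ge v/2$. Then $|f|\ge v/4$ on $S=B(x,(v/4)^{1/\beta})$, so $\widehat\mu(S)(v/4)^2\le1$.

Let $g=(v/4-|\cdot-x|^\beta)_+$. Since $v\le\min(2,|x-x'|^\beta)$, we have $\|g\|_\beta\le1$ and $g(x)-g(x')=v/4$. By (9), $m\int g^2dP_X\le C\log m$. Hence $v\le C\sqrt{\log m}\,r(x,x')$.

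*(ii)* Split a cube $S$ of side $h\le1$ into $J^d$ equal subcubes. Choose $J=J(d,\beta)$ so that every polynomial $p$ of degree at most $k$ oscillates by at most $\frac12\sup_S|p|$ on each subcube.

Suppose each subcube has $\mu$-mass at least $c'h^{-2\beta}$. For $f\in K$, each subcube then contains a point where $|f|\le h^\beta/\sqrt{c'}$. For $x\in S$, Taylor's theorem bounds $|J_xf|$ by $C_{c'}h^\beta$ at these points, and hence by twice that on $S$. Equivalence of norms on polynomials gives
$$|\partial^af(x)|\le C_{c'}h^{\beta-|a|}\qquad(x\in S,\ |a|\le k).\tag{10}$$
For $h=m^{-1/(2\beta+d)}$, the mass condition holds for $mP_X$, and by (9) also for $\widehat\mu$. ∎

### B.4 Proof of Theorem 4

Write $\eta=\eta_P$ and $\varepsilon=\tau/(24C_*)$. We may assume $\Psi(\varepsilon r)>0$.

*Step 1: a matching of unresolved pairs.* The set $E=\{(x,x'):\eta(x)-\eta(x')<\varepsilon r(x,x')\}$ is open in $\mathcal X^2$, so it is a countable union of rectangles $A_i\times B_i$.

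We build a measure $\pi$ greedily, starting from the residual measure $\bar Q$. At stage $i$, consider the sets $G\cap(A_i\times[0,1])$ and $G^c\cap(B_i\times[0,1])$, and let $a_i$ be the smaller of their residual masses. If $a_i>0$, add to $\pi$ the product of the two normalized residual restrictions, scaled by $a_i$, and subtract its two marginals from the residual measure. One of the two sets now has residual mass zero. Call it $V_i$.

The set $\bigcup_iV_i$ is $\varepsilon r$-admissible. Its mass is at most $2a$, where $a=\sum_ia_i$. Hence $a\ge\Psi(\varepsilon r)/2$. The marginals $\nu,\nu'$ of $\pi/a$ satisfy $a\nu\le\bar Q|_G$ and $a\nu'\le\bar Q|_{G^c}$.

*Step 2: from matched pairs to independent pairs.* Draw three independent pairs $(z_i,z_i')$ from $\pi/a$, and put $l_i=r(x_i,x_i')$. If, say, $l_1$ is the largest, use
$$l_1\le r(x_1,x_2')+r(x_3,x_2')+r(x_3,x_1').$$
In every case, some $i\ne j$ has $r(x_i,x_j')\ge\frac13\max(l_1,l_2,l_3)$. Since $z_j\in G$ and $z_i'\notin G$, we have $\eta(x_i')\le\eta(x_j)$. Therefore
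$$\eta(x_i)-\eta(x_j')\le[\eta(x_i)-\eta(x_i')]+[\eta(x_j)-\eta(x_j')]<6\varepsilon\,r(x_i,x_j').$$
Each of the six pairs $(z_i,z_j')$ with $i\ne j$ has law $\nu\otimes\nu'$. So $\eta(x)-\eta(x')<6\varepsilon r(x,x')$ with $\nu\otimes\nu'$-probability at least $1/6$.

*Step 3: the alternatives.* Combine Step 2 with Lemma 8, select the best packing, and pass to a finite subfamily. This gives disjointly supported $\psi_1,\dots,\psi_N\in K$ such that, with $\nu\otimes\nu'$-probability at least $1/(24N_*)$,
$$\eta(x)-\eta(x')<\frac\tau4\max_j|\psi_j(x)-\psi_j(x')|.\tag{11}$$

For $\xi$ uniform on $\{\pm1\}^N$, let
$$\eta_\xi=\eta+\frac\tau4\sum_j\xi_j\psi_j,\qquad G_\xi=G(\eta_\xi,Q_X).$$
At most two terms of the sum are nonzero at any given two points, so $(\eta_\xi,Q_X)\in\mathcal N$.

For the same reason, a pair satisfying (11) has $\eta_\xi(x)<\eta_\xi(x')$ with probability at least $1/4$. In that case $z\notin G_\xi$ or $z'\in G_\xi$. Hence
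$$\frac1{96N_*}\le\mathbb E\big[\nu(G_\xi^c)+\nu'(G_\xi)\big]\le\frac1a\,\mathbb E\,\bar Q(G_\xi\triangle G).\tag{12}$$

*Step 4: symmetrization.* Since $\eta=(\eta_\xi+\eta_{-\xi})/2$, the order induced by $\eta$ ranks every point of $G_\xi\cap G_{-\xi}$ above every point outside $G_\xi\cup G_{-\xi}$. So either $G\supset G_\xi\cap G_{-\xi}$ or $G\subset G_\xi\cup G_{-\xi}$.

In the first case $G_\xi\setminus G\subset G_\xi\setminus G_{-\xi}$. In the second, $G\setminus G_\xi\subset G_{-\xi}\setminus G_\xi$. The sets $G$, $G_\xi$ and $G_{-\xi}$ all have mass $\alpha$, so in either case
$$\bar Q(G_\xi\triangle G)\le\bar Q(G_\xi\triangle G_{-\xi}).\tag{13}$$

*Step 5: the labels reveal little.* Given the design, the labels in $\operatorname{supp}\psi_j$ have a law $\Pi_j^{\xi_j}$, and these blocks are independent. The Bernoulli bound $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$ and (N) give
$$\mathrm{KL}(\Pi_j^+,\Pi_j^-)\le\tfrac13\sum_{i\le m}\psi_j(X_i)^2.$$
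Let $p_j=\mathrm{TV}(\Pi_j^+,\Pi_j^-)$. By the Pinsker and Jensen inequalities, in either setting,
$$\mathbb Ep_j\le\Big(\tfrac16\int\psi_j^2d\mu\Big)^{1/2}\le\tfrac12.\tag{14}$$

Write $\Pi_j^\pm=(1-p_j)\Pi_j^0+p_j\widetilde\Pi_j^\pm$. Given the design, let $R$ contain each $j$ independently with probability $p_j$, independently of $\xi$. The data can be simulated from the design, $R$ and $(\xi_j)_{j\in R}$. We may therefore give these to the estimator.

Fix $z$, and let $\Phi(\xi)=\mathbf 1\{z\in G_\xi\}$ have Walsh coefficients $\widehat\Phi(S)$. No predictor has smaller squared error than the conditional mean. With (14), this gives
$$\Pr(z\in\widehat G\triangle G_\xi)\ge\sum_{S\ne\emptyset}\widehat\Phi(S)^2\Pr(S\not\subset R)\ge\tfrac12\operatorname{Var}\Phi\ge\tfrac18\mathbb E\big(\Phi(\xi)-\Phi(-\xi)\big)^2.$$
Integrating over $z$ and using (12) and (13), we obtain
$$\mathcal R(\widehat G)\ge\frac a{768N_*}\ge\frac{\Psi(\varepsilon r)}{1536N_*}.$$

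*Step 6: the unlabeled sample.* Under (A), $G=G_0\times[0,1]$ for some $G_0\subset\mathcal X$. Let $\zeta=(4n\alpha(1-\alpha))^{-1/2}\le1/2$ and
$$dQ_X'=\big(1+\zeta(\mathbf 1_{G_0}-\alpha)\big)\,dQ_X.$$
Then $(\eta,Q'_X)\in\mathcal N$ and $Q'_X(G_0)-\alpha=\frac12\sqrt{\alpha(1-\alpha)/n}\ge\epsilon_n/6$. The two optimal classifiers are thus at $\bar Q'$-distance at least $\epsilon_n/6$.

Since $Q'_X\le2Q_X$, the two losses of any classifier sum to at least $\epsilon_n/12$. Also $\chi^2(Q'_X,Q_X)=1/(4n)$, so the laws of the data are within total variation $1/2$. It follows that $\mathcal R(\widehat G)\ge\epsilon_n/48$. ∎

To justify the comparison made after Theorem 2, apply (14) to the posteriors $1/2\pm f/8$ with $f\in K$. If an estimator is $\delta_m$-accurate with probability above $3/4$ under both, then the two accuracy events intersect. Hence $r(x)\le8\delta_m$ and $\bar r\le16\delta_m$.

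### B.5 Proof of Corollary 6

For the lower bounds we use Theorem 4 and one observation. Suppose $A\subset G$, $B\subset G^c$, and $\eta_P(x)-\eta_P(x')<\rho(x,x')$ on all of $A\times B$. Then every $\rho$-admissible set contains $A$ or $B$, so
$$\Psi(\rho)\ge\min\{\bar Q(A),\bar Q(B)\}.\tag{15}$$

*(a)* Let $h=m^{-1/(2\beta+d)}$ and $w=h^{\beta-1}\min(\sigma,h)$. By (9) and (10), Proposition 3 applies with $\delta=1/m$ and
$$\rho(x,x')=Ch^{\beta-1}\min(|x-x'|,h).$$
Theorem 2(c), with $\kappa=1$ and $b=4/\sigma$, gives the upper bound $C(w/\sigma+n^{-1/2})$. This is the stated rate.

Conversely, $r\ge c\rho$. When $|x-x'|>h/2$, this is witnessed by $ch^\beta\chi_{x,h/2}\in K$. Otherwise it is witnessed by $ch^{\beta-1}\langle\cdot-x,e\rangle\chi_{x,h}\in K$, where $e$ is the unit vector in the direction of $x'-x$.

Let $A$ and $B$ be the slabs of thickness $c'w$ just above and just below $x_1=\sigma/2$, restricted to $x_d\le\sigma/3$ and $x_d\ge2\sigma/3$ respectively. On $A\times B$ we have $r\ge cw$. For small $c'$, (15) gives $\Psi(c\tau r)\gtrsim w/\sigma$.

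*(b)* Constants may now depend on $\gamma$. Let
$$h_0=m^{-1/(2\beta+d+\gamma)},\qquad h(x)=\big(m\max(x_2,h_0)^\gamma\big)^{-1/(2\beta+d)}\le h_0.$$
Take a cube in $\mathcal X$ of side $h(x)$ that contains $x$. Each of its $J^d$ subcubes has $mP_X$-mass of order $h(x)^{-2\beta}$, and so does $B(x,h(x))$. Since $\gamma\beta>2\beta+d$, we also have $\int_{\mathcal X} h^\beta\asymp h_0^{\beta+1}$.

By (9) and (10), Proposition 3 applies with $\rho(x,x')=C(h(x)^\beta+h(x')^\beta)$ and $\delta=1/m$. For each $q>0$, the set $\{|\eta_P-t|\le Cqh^\beta\}$ is $q\rho$-admissible and has mass $O(qh_0^{\beta+1})$. Theorem 2(a) with $s=\sqrt{12\log m}$ gives the upper bound.

For the lower bound, note that $ch(x)^\beta\chi_{x,h(x)/3}\in K$. So $r(x)\ge ch(x)^\beta$ everywhere, and $r(x,x')\ge c\rho(x,x')$ when $|x-x'|\ge1/3$. Apply (15), with $c'$ small, to
$$A=\{0<x_1-\tfrac12\le c'h(x)^\beta,\ x_d\le\tfrac13\},\qquad B=\{0<\tfrac12-x_1\le c'h(x)^\beta,\ x_d\ge\tfrac23\}.$$
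Both sets have mass of order $h_0^{\beta+1}$, which gives the lower bound. ∎
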